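# A Short Proof of the Equivalence of Coderivative Criteria for Cone Increasing Constraint Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that the Clarke and Mordukhovich coderivative criteria for metric regularity are equivalent for finitely many locally Lipschitzian, cone increasing inequalities on a reflexive Banach space, provided that some vector is strictly positive on the nonzero elements of the polar of the ordering cone. We give a short proof, based on a single convex inequality for Fréchet normals. Under the same condition on the cone, the argument covers Asplund spaces and any closed convex cone in the finite-dimensional image space. In a second part, we give direct proofs of Henrion's two genericity theorems for nondecreasing, locally Lipschitzian constraints in finite dimensions.

**Mathematics Subject Classifications.** 49J52, 90C31, 90C15.

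**Key words:** cone increasing constraints, metric regularity, coderivative, Fréchet normals, chance constraints, genericity.

## 1. Introduction

Metric regularity, which goes back to Robinson [10], bounds the distance to a perturbed feasible set by the violation of the constraints. In finite dimensions, Mordukhovich [6] characterized it by the triviality of the kernel of his coderivative; for infinite-dimensional versions see [9]. The same condition on Clarke's coderivative is stronger in general, as the constraint $|x|\geqslant 0$ shows at the origin. Motivated by the stability of chance constraints [4, 11], which involve nondecreasing distribution functions, Henrion [3, Theorem 3.5] showed that the gap closes for systems $f(x)\geqslant 0$ in which $f\colon X\to\mathbb R^m$ is locally Lipschitzian and increasing with respect to a cone $K$. He assumed that $X$ is reflexive and that the polar cone $K^0$ satisfies

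$$\exists\,\hat x\in X:\qquad \langle x^*,\hat x\rangle>0\quad\forall x^*\in K^0\setminus\{0\}. \tag{1}$$

Our aim is a simpler proof of this theorem. The only earlier proof known to us is the one in [3]. It verifies that the graph of the constraint multifunction is normally compact and applies Loewen's closedness theorem [5], which is where reflexivity enters. This makes the image of the unit sphere under Mordukhovich's coderivative weak-star compact, so that $\hat x$ separates it from the origin. The separation is then transferred to Clarke's coderivative by showing that the closed convex hull can be exchanged with the restriction to the sphere. That step depends on the signs of the multipliers and on the additivity of the sum norm on the orthant.

In the first part of the paper, we work instead with Fréchet normals $(x^*,-y^*)$ at nearby points and show that they satisfy

$$\|y^*\|\leqslant\kappa\,\langle x^*,\hat x\rangle$$

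for some constant $\kappa$. This inequality defines a weak-star closed convex set, so it passes at once to Clarke's normal cone. Normal compactness, Loewen's theorem, the exchange argument and the signs of the multipliers are no longer needed. The only result of nonsmooth analysis that we use is the standard description of normal cones by Fréchet normals, which the proof in [3] uses as well. As a by-product, $X$ may be any Asplund space and $\mathbb R^m_+$ may be replaced by any closed convex cone.

The idea of separating by $\hat x$ is Henrion's. Our two preliminary estimates, proved below, are analogues of [3, Propositions 3.1 and 3.4(1)] and are of a well-known type (cf. [2, 7]). Normalizing a sequence of Fréchet normals and passing to the limit is the usual way of relating point conditions to neighborhood conditions (cf. [6, 9]).

The second part is independent of the first and treats the remaining two theorems of [3], on the genericity of global metric regularity in finite dimensions. We keep Henrion's generic sets and his Gaussian perturbation. Metric regularity is then obtained by exhibiting a nearby feasible point, without a coderivative criterion or an intersection or chain rule.

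## 2. Preliminaries

Let $X$ be a Banach space. The polar of a cone $K\subseteq X$ is $K^0=\{x^*\in X^*\mid\langle x^*,k\rangle\leqslant0\ \forall k\in K\}$. Given a second cone $P\subseteq\mathbb R^m$, a mapping $f\colon X\to\mathbb R^m$ is *$(K,P)$-increasing around* $\bar x$ if $x_1-x_2\in K$ implies $f(x_1)-f(x_2)\in P$ for all $x_1,x_2$ near $\bar x$. Finite-dimensional spaces carry the Euclidean norm, and $X\times\mathbb R^m$ carries the sum of the two norms.

For a subset $C$ of a Banach space $Z$, a point $z\in C$ and $\varepsilon\geqslant0$, put

$$\widehat N_\varepsilon(C;z)=\Big\{z^*\in Z^*\ \Big|\ \limsup_{u\to z,\ u\in C}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\leqslant\varepsilon\Big\}.$$

The elements of the cone $\widehat N(C;z):=\widehat N_0(C;z)$ are the *Fréchet normals*. Mordukhovich's normal cone $N(C;\bar z)$ consists of the weak-star limits of sequences $z_n^*\in\widehat N_{\varepsilon_n}(C;z_n)$ with $C\ni z_n\to\bar z$ and $\varepsilon_n\downarrow0$. Clarke's normal cone $N_c(C;\bar z)$ is the polar of his tangent cone [1].

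The following standard result is due to Mordukhovich and Shao [8] (see also [7, Theorems 2.35 and 3.57], and Treiman [12] for an earlier version). Recall that reflexive spaces are Asplund, and that $X\times\mathbb R^m$ is Asplund whenever $X$ is.

**THEOREM 2.1.** *Let $Z$ be an Asplund space and let $C\subseteq Z$ be closed near $\bar z\in C$. Then $N(C;\bar z)$ is the set of weak-star limits of sequences $z_n^*\in\widehat N(C;z_n)$ with $C\ni z_n\to\bar z$, and $N_c(C;\bar z)$ is the weak-star closed convex hull of $N(C;\bar z)$.*

The coderivative of a multifunction $\Phi\colon X\rightrightarrows\mathbb R^m$ at $\bar z=(\bar x,\bar y)\in\operatorname{Gph}\Phi$, and its kernel, are

$$D^*\Phi(\bar z)(y^*)=\{x^*\mid(x^*,-y^*)\in N(\operatorname{Gph}\Phi;\bar z)\},\qquad \operatorname{Ker}D^*\Phi(\bar z)=\{y^*\mid 0\in D^*\Phi(\bar z)(y^*)\}.$$

With $N_c$ in place of $N$, one obtains Clarke's coderivative $D_c^*\Phi(\bar z)$ and its kernel.

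The remaining notions are not needed for Theorem 3.1. For $f\colon\mathbb R^n\to\mathbb R^m$ and closed $C\subseteq\mathbb R^n$, the constraint $f(x)\geqslant p$ is *metrically regular with respect to $C$* at a feasible point $\bar x\in C$ if there is $\alpha>0$ such that

$$\operatorname{dist}\big(x,\{u\in C\mid f(u)\geqslant q\}\big)\leqslant\alpha\,\|(q-f(x))^+\|$$

for all $x\in C$ near $\bar x$ and all $q$ near $p$. It is *globally* metrically regular if this holds at every feasible point. We do not mention $C$ when $C=\mathbb R^n$.

For locally Lipschitzian $f,g\colon\mathbb R^n\to\mathbb R$, we use the following basic properties of Clarke's subdifferential [1, Chapter 2]:

- $\partial_c(sf+tg)(x)\subseteq s\,\partial_cf(x)+t\,\partial_cg(x)$ for $s,t\in\mathbb R$;
- $\partial_cf(Q):=\bigcup_{x\in Q}\partial_cf(x)$ is compact for compact $Q$;
- $f(x')-f(x)=\langle\xi,x'-x\rangle$ for some $\xi\in\partial_cf(u)$ with $u$ on the segment from $x$ to $x'$ (mean value theorem).

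If $f$ is nondecreasing, its generalized directional derivatives in the negative coordinate directions are nonpositive, so $\partial_cf(x)\subseteq\mathbb R^n_+$.

## 3. Results

### 3.1. EQUIVALENCE OF THE CODERIVATIVE CRITERIA

Henrion's Theorem 3.5 is the equivalence of (a) and (c) below, for reflexive $X$ and $P=\mathbb R^m_+$.

**THEOREM 3.1.** *Let $X$ be an Asplund space, $K\subseteq X$ a cone satisfying (1) with the vector $\hat x$, and $P\subseteq\mathbb R^m$ a closed convex cone. Let $f\colon X\to\mathbb R^m$ be Lipschitzian and $(K,P)$-increasing around $\bar x$, and put $\Phi(x)=-f(x)+P$. Then, for every $\bar y\in\Phi(\bar x)$, the following are equivalent:*

(a) $\operatorname{Ker}D^*\Phi(\bar x,\bar y)=\{0\}$;

(b) *there is $\kappa>0$ such that $\|y^*\|\leqslant\kappa\langle x^*,\hat x\rangle$ whenever $x^*\in D_c^*\Phi(\bar x,\bar y)(y^*)$;*

(c) $\operatorname{Ker}D_c^*\Phi(\bar x,\bar y)=\{0\}$.

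*Proof.* Setting $x^*=0$ in (b) gives (c), and (c) implies (a) because $N\subseteq N_c$. We assume (a) and prove (b). Let $U$ be an open ball around $\bar x$ on which $f$ is increasing and Lipschitzian with modulus $L$. The graph $G=\{(x,y)\mid f(x)+y\in P\}$ of $\Phi$ is closed near $\bar z=(\bar x,\bar y)$.

Every Fréchet normal $(x^*,-y^*)$ to $G$ at a point $(x,y)$ with $x\in U$ satisfies

$$x^*\in K^0\qquad\text{and}\qquad\|x^*\|\leqslant L\|y^*\|. \tag{2}$$

Indeed, for $k\in K$ and small $t>0$ we have $(x+tk,y)\in G$, since $f$ is increasing and $P+P\subseteq P$. Hence $\langle x^*,k\rangle\leqslant0$. Also, for small $h$, the point $(x+h,\ y+f(x)-f(x+h))$ lies in $G$ within distance $(1+L)\|h\|$ of $(x,y)$. Hence

$$\langle x^*,h\rangle\leqslant\langle y^*,f(x)-f(x+h)\rangle+o(\|h\|)\leqslant L\|y^*\|\,\|h\|+o(\|h\|),$$

which gives the norm bound.

We claim that, for some $n\in\mathbb N$, all Fréchet normals $(x^*,-y^*)$ to $G$ at points within $1/n$ of $\bar z$ satisfy

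$$\|y^*\|\leqslant n\,\langle x^*,\hat x\rangle. \tag{3}$$

If not, there are $z_n\to\bar z$ in $G$ and $(x_n^*,-y_n^*)\in\widehat N(G;z_n)$ with $\|y_n^*\|>n\langle x_n^*,\hat x\rangle$. For large $n$ the right-hand side is nonnegative by (2) and (1), so we may rescale to $\|y_n^*\|=1$. Then $\langle x_n^*,\hat x\rangle\to0$, and by (2) the $x_n^*$ lie in the weak-star compact set $\{x^*\in K^0\mid\|x^*\|\leqslant L\}$. Every weak-star cluster point of $(x_n^*)$ thus belongs to $K^0$ and vanishes at $\hat x$, so it is $0$ by (1). By compactness, $x_n^*\to0$ weak-star. Along a subsequence $y_n^*\to y^*$ with $\|y^*\|=1$. Therefore $(0,-y^*)\in N(G;\bar z)$, contrary to (a).

The pairs satisfying (3) form a weak-star closed convex set. By Theorem 2.1, this set contains $N(G;\bar z)$ and hence $N_c(G;\bar z)$. This is (b) with $\kappa=n$. □

For continuously differentiable $f$ and $P=\mathbb R^m_+$, condition (b) says that $\langle\nabla f_i(\bar x),-\hat x\rangle>0$ for all active indices $i$. It may therefore be read as a Mangasarian–Fromovitz condition whose direction depends on the cone only.

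Some assumption on the space is necessary, as we now show using the familiar roughness of the norm of $\ell^1$.

**EXAMPLE 3.2.** Take $X=\ell^1$, $K=\ell^1_+$, $\hat x=-(2^{-j})_{j}$, $P=\mathbb R_+$, $f(x)=\sum_j x_j^+$ and $\bar z=(0,0)$. All hypotheses of Theorem 3.1 hold except the Asplund property. Since $f$ has a minimum at $0$, we have $0\in\partial_c(-f)(0)$. This means $(0,-1)\in N_c(G;\bar z)$, so (c) fails.

Now let $(x^*,-y^*)\in\widehat N_\varepsilon(G;(x,y))$ and $\varepsilon'>\varepsilon$. Test this normal with the points $(x+h,\ y+f(x)-f(x+h))$ for $h=\pm te_j$, and add the two inequalities. For small $t>0$ and all $j$, this gives

$$y^*\big(f(x+te_j)+f(x-te_j)-2f(x)\big)\leqslant4\varepsilon't.$$

The bracket tends to $t$ as $j\to\infty$, so $y^*\leqslant4\varepsilon$. Testing with $(x,y+t)$ gives $-y^*\leqslant\varepsilon$. Hence every element of $N(G;\bar z)$ has $y^*=0$, and (a) holds. □

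### 3.2. GENERICITY OF GLOBAL METRIC REGULARITY IN FINITE DIMENSIONS

We topologize the locally Lipschitzian functions on $\mathbb R^n$ by the seminorms

$$\|f\|_Q=\sup\{|f(x)|+\|\xi\|\mid x\in Q,\ \xi\in\partial_cf(x)\},\qquad Q\text{ compact}.$$

This is the topology of the metric used in [3]. Within this space, let $\mathcal M(\mathbb R^n)$ denote the nondecreasing functions, $\mathcal F(\mathbb R^n)$ the distribution functions, and $\mathcal D(\mathbb R^n)$ the distribution functions having a density. All three classes are convex. They contain the standard normal distribution function $\Gamma$, whose partial derivatives are positive.

Following [3], let $V^Q$ be the set of $f$ with $\partial_cf(Q)\subseteq\operatorname{int}\mathbb R^n_+$, and let $V$ be the intersection of the sets $V^Q$ over all closed balls $Q$ with center $0$ and integer radius. We use these symbols in every dimension, and write $\mathbf 1=(1,\dots,1)$.

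If $Q$ is compact and $f\in V^Q$, there is $c>0$ with $\xi\geqslant c\mathbf 1$ for all $\xi\in\partial_cf(Q)$. If $Q$ is also convex, the mean value theorem yields

$$f(x')-f(x)\geqslant c\,\|x'-x\|\qquad\text{for all }x\leqslant x'\text{ in }Q. \tag{4}$$

This estimate takes the place of the constraint qualification used in [3].

**THEOREM 3.3** ([3, Theorem 3.15]). *Let $\mathcal S$ be one of $\mathcal M(\mathbb R^n)$, $\mathcal F(\mathbb R^n)$, $\mathcal D(\mathbb R^n)$. Then:*

(i) *$V^Q\cap\mathcal S$ is open and dense in $\mathcal S$ for every compact $Q$;*

(ii) *$V\cap\mathcal S$ is a dense $G_\delta$ in $\mathcal S$;*

(iii) *for every $f$ in the dense $G_\delta$ subset $(V\cap\mathcal S)^m$ of $\mathcal S^m$ and every $p\in\mathbb R^m$, the constraint $f(x)\geqslant p$ is globally metrically regular.*

*Proof.* If $f\in V^Q$ with constant $c$ and $\|g-f\|_Q<c$, then $g\in V^Q$ by the sum rule. So $V^Q$ is open. For $f\in\mathcal S$ and $0<t\leqslant1$, the function $(1-t)f+t\Gamma$ belongs to $V\cap\mathcal S$, again by the sum rule, and it tends to $f$ as $t\downarrow0$. This proves (i) and (ii).

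For (iii), let $f(\bar x)\geqslant p$, and choose $c$ such that (4) holds for every component $f_i$ on the closed unit ball around $\bar x$. For $(x,q)$ near $(\bar x,p)$, the number $t=\|(q-f(x))^+\|/c$ is small. Hence (4) gives $f(x+t\mathbf 1)\geqslant f(x)+ct\mathbf 1\geqslant q$. This is metric regularity with $\alpha=\sqrt n/c$. □

For a chance constraint on a box, we move towards the upper corner instead of in the direction $\mathbf 1$.

**THEOREM 3.4** ([3, Theorem 3.20]). *Let $C=[a,b]\subseteq\mathbb R^n$ with $a\leqslant b$, let $p\in\mathbb R$, and let $\mathcal S$ be $\mathcal F(\mathbb R^m)$ or $\mathcal D(\mathbb R^m)$. Denote by $R$ the set of pairs $(F,h)\in\mathcal S\times\mathcal M(\mathbb R^n)^m$ for which $F(h(x))\geqslant p$ is globally metrically regular with respect to $C$. Then $R$ contains an open and dense subset of $\mathcal S\times\mathcal M(\mathbb R^n)^m$.*

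*Proof.* By Theorem 3.3(ii), the pairs with $F\in V$ and all $h_i\in V$ are dense. They remain dense under the additional requirement $F(h(b))\neq p$, because $h$ may be replaced by $h+t\mathbf 1$ and $t\mapsto F(h(b)+t\mathbf 1)$ is strictly increasing by (4). It suffices to show that each such pair is an interior point of $R$.

Choose a closed ball $Q\subseteq\mathbb R^m$ containing $h(C)$ in its interior. By Theorem 3.3(i) and uniform convergence on compact sets, every sufficiently close pair, again denoted by $(F,h)$, satisfies

$$F\in V^Q,\qquad h_i\in V^C\ \ (i=1,\dots,m),\qquad h(C)\subseteq Q,\qquad F(h(b))\neq p.$$

Applying (4) to the $h_i$ and then to $F$ shows that $\varphi=F\circ h$ satisfies (4) on $C$ with some $c>0$.

If $\varphi(b)<p$, no point of $C$ is feasible and there is nothing to prove. If $\varphi(b)>p$, let $q<\varphi(b)$ and let $x\in C$ satisfy $\varphi(x)<q$. The segment from $x$ to $b$ contains a point $x'\geqslant x$ with $\varphi(x')=q$, and (4) gives $\|x'-x\|\leqslant(q-\varphi(x))/c$. For $\varphi(x)\geqslant q$ the required estimate is trivial. Hence $(F,h)\in R$. □
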